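# Learning Multiple Restless Markov Chains: An Entropy Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner faces $K$ unknown Markov chains on $S$ states. All of them move in every round, and the learner sees the state of only one. Talebi and Maillard left open how to learn the transition matrices in this restless setting. We show that for large sparse chains the answer is governed by entropy. Take any doubly stochastic matrices whose nonzero entries are bounded away from 0 and 1, and permute the columns of each, excluding a vanishing fraction of permutations. Let $h_k$ be their entropy rates and $G_k$ their total Gini indices. As $S\to\infty$, for $\log K\le(\log S)^{1/4}$ and every budget $n\ge KS\log^{10}S$, the locally minimax high-probability loss is

$$\frac{1+o(1)}{n}\,\max\Big\{\max_k G_k,\ \frac1{\log S}\sum_k h_kG_k\Big\}.$$

In particular, when $\sum_kh_k\le\log S$, observing one chain per round is as good as observing all of them. The loss is attained by a polynomial-time algorithm that knows nothing about the chains.

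## 1 Introduction

Consider the following allocation problem. There are $K$ Markov chains with unknown transition matrices. In each of $n$ rounds a learner picks one chain and sees its state. At the end it estimates all the matrices and is charged the largest of the $K$ errors.

Talebi and Maillard [1] introduced this problem for *rested* chains, which move only when picked. One observation then buys one transition. With $T$ transitions, chain $k$ has squared error about $G_k/T$, where $G_k$ is the sum of the Gini indices of its rows. Balancing these errors gives their benchmark $\Lambda/n$, with $\Lambda=\sum_kG_k$. They left open the *restless* case, in which all chains keep moving.

A restless learner can imitate a rested one by watching each chain for a long stretch. This discards most transitions, and for rapidly mixing chains the waste looks unavoidable. We show that it can be avoided, and determine exactly how far.

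A step of a sparse chain generates a bounded amount $h$ of entropy, whereas a state can hold $\log S$ nats. For a typical sparse chain, two observations almost $(\log S)/h$ rounds apart determine the whole path between them. The rounds in between can be spent on other chains. Our lower bound shows that no use of the observations does better.

### 1.1 Related Work

Adaptive allocation for estimation began with independent arms [2, 3]; see [4] for recent lower bounds. Besides the rested chains of [1], it has been studied for Markov decision processes [5, 6]. Estimation of one fully observed chain is treated in [7, 8]. In these models, each observation supplies one sample or one transition. Restless bandit algorithms such as [9] estimate transitions from consecutive observations.

Closer to our mechanism, Barsotti et al. [10] use sparsity to identify a single chain observed at random times. Barendregt et al. [11] choose the observation times of a single chain by Bayesian design. Neither work concerns a shared budget or an entropy threshold.

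The time $(\log S)/h$ is the *entropic time*, at which random sparse chains exhibit cutoff [12, 13]. We use the permuted chains of Ben-Hamou and Peres [13], their mixing theorem, and their comparison of a short trajectory with independent samples.

Several other tools are borrowed. Our lower bound uses the integration by parts behind the van Trees inequality [14]. Combining it with a bound on the trace of the Fisher information follows Barnes, Han and Özgür [15], who treat quantized independent samples. Our schedule combines period rounding, as in [16], with McNaughton's wrap-around rule [17]. Our estimator is one step of EM [18].

### 1.2 Overview and Contributions

(i) We give an algorithm, **DA-MC**, which extracts nearly $m$ transitions' worth of accuracy from each observation. Here $m$ is the chain's *decoding time* (Theorem 1).

(ii) We prove that, for rapidly mixing chains whose short paths spread out, one observation is worth at most $(1+o(1))(\log S)/h$ transitions, whatever the time since the previous one. This gives a lower bound for all adaptive algorithms that holds with probability tending to one (Theorem 2).

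(iii) We show that the two bounds meet for almost every relabelling of every sparse doubly stochastic matrix (Theorem 3 and Corollary 1).

Proofs are in the appendices.

## 2 Preliminaries and Problem Statement

### 2.1 Preliminaries

Let $P$ be an ergodic transition matrix on $[S]$ with stationary distribution $\pi$. Its *edges* are the pairs with $P(x,y)>0$. Its total Gini index and entropy rate are

$$G(P)=\sum_{x,y}P(x,y)(1-P(x,y)),\qquad h(P)=\sum_{x,y}\pi(x)P(x,y)\log\frac1{P(x,y)}.$$

We write $G_P(x)$ for the contribution of row $x$ to $G(P)$, and $t_{\rm mix}$ for the worst-case mixing time at total variation distance $1/4$. For a path $\gamma$, $P(\gamma)$ is the product of its transition probabilities, $N_\gamma(x,y)$ counts its steps from $x$ to $y$, and $N_\gamma(x)=\sum_yN_\gamma(x,y)$.

Fix $a\in(0,1/2]$. Positive constants $c,C$ depend only on $a$ and may change between occurrences. Limits are taken as $S\to\infty$, uniformly in all other parameters. Set

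$$\ell=\log S,\quad \varepsilon=\exp(-\sqrt\ell),\quad \eta=\ell^{-1/10},\quad b=\lceil\ell^{3/4}\rceil,\quad \tau=\lceil\ell^2\rceil\lceil12\ell\rceil,\quad r=\ell^{-4}.$$

**Definition 1 (Regular Chain).** An ergodic chain is *regular* if its nonzero entries lie in $[a,1-a]$, $\ \ell^{-1}\le S\pi(x)\le\ell$ for all $x$, and $t_{\rm mix}\le\ell^2$.

A regular chain has at most $1/a$ edges per row. It satisfies $aS\le G\le S$ and $a\le h\le\log(1/a)$.

**Definition 2 (Decoding Time).** Let

$$\operatorname{err}_P(m)=1-\frac1S\sum_{x,y}\max_{\gamma:x\to y,\ |\gamma|=m}P(\gamma).$$

This is the least probability of error in guessing a path of length $m$ from its endpoints, when the start is uniform. The *decoding time* is $m(P)=\max\{m:\operatorname{err}_P(m)\le\varepsilon\}$.

For the next definition, let $w(u,v)=\|\mathbf 1_v-P(u,\cdot)\|_2^2/(S\pi(u))$. Its mean over a stationary transition is $G/S$.

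**Definition 3 (Spreading and Typical Chains).** A regular chain is *spreading* if, with probability at least $1-\varepsilon$, a stationary trajectory satisfies:

- (S1) the states $X_0,\dots,X_{2\tau}$ are distinct;
- (S2) $P^b(X_0,X_b)\le\exp(-(1-\eta)hb)$;
- (S3) $\sum_{t<b}w(X_t,X_{t+1})\le(1+\eta)bG/S$.

It is *typical* if, in addition, $m(P)\ge\lfloor(1-\eta)\ell/h\rfloor$.

Theorem 3 justifies the last name.

### 2.2 Model and Problem Statement

The chains $(X_{k,t})_{t\ge0}$, $k\in[K]$, are independent. They have transition matrices $P_k$ and arbitrary fixed initial states.

**The online learning problem.** In round $t=1,\dots,n$, every chain makes a step. The learner chooses $k_t$ using its past observations and private randomness, and sees $X_{k_t,t}$. Let $T_{k,n}$ be the number of observations of chain $k$. After round $n$, the learner returns estimates $\widehat P_k$. Throughout, we assume

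$$K\le\exp(\ell^{1/4}),\qquad n\ge KS\ell^{10}.\tag{1}$$

### 2.3 Performance Measures

We use the loss of [1], which weights each row by the fraction of the chain's moves that start there:

$$L_n=\max_k\sum_x\hat\pi_{k,n}(x)\,\|\widehat P_k(x,\cdot)-P_k(x,\cdot)\|_2^2,\qquad \hat\pi_{k,n}(x)=\frac1n\sum_{t=0}^{n-1}\mathbb I\{X_{k,t}=x\}.$$

Optimality is measured locally. For a regular chain $P^\circ$, let $\mathcal N(P^\circ)$ consist of the matrices

$$P_\theta(x,y)=\frac{P^\circ(x,y)\exp\theta(x,y)}{\sum_zP^\circ(x,z)\exp\theta(x,z)},\qquad\|\theta\|_\infty\le r,$$

where $\theta$ is indexed by edges. Given centres $P_1^\circ,\dots,P_K^\circ$, put $\mathcal N=\prod_k\mathcal N(P_k^\circ)$. The symbols $G_k,h_k,m_k$ denote the total Gini index, entropy rate and decoding time of $P_k^\circ$. Define

$$\mathcal L_n(\delta)=\inf\{z:\text{some algorithm has }\mathbb P(L_n>z)\le\delta\text{ on every instance in }\mathcal N\}.$$

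Let $\mathcal L_n^{\rm full}(\delta)$ be the same quantity for a learner that sees all $K$ chains in every round.

**Comparison with other losses.** The weights count all moves, seen or unseen, so the learner cannot influence them. Our proofs also cover the loss with $\pi_k$ in place of $\hat\pi_{k,n}$.

**Further intuition and example.** Let $S=2^d$ and $X_{t+1}=2X_t+B_t\bmod S$, with fair bits $B_t$. The state stores the last $d$ bits, so one observation every $d$ rounds reveals the trajectory. Hence $d=(\log S)/h$ such chains can be followed at once. In a typical chain the state acts as a hash of the recent path. The same spacing $(\log S)/h$ then works, even when the transition probabilities are unequal.

### 2.4 Static Allocation

Suppose chain $k$ is observed every $m_k$ rounds during a fraction $u_k$ of the horizon. If decoding were perfect, its loss would be about $G_k/(u_kn)$. The constraints are $u_k\le1$ and $\sum_ku_k/m_k\le1$. Under them, the least value of $\max_kG_k/u_k$ is

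$$\Lambda_{\rm dec}=\max\Big\{\max_kG_k,\ \sum_k\frac{G_k}{m_k}\Big\},\tag{2}$$

attained at $u_k=G_k/\Lambda_{\rm dec}$. Substituting $\ell/h_k$ for $m_k$ gives

$$\Lambda^\star=\max\Big\{\max_kG_k,\ \frac1{\log S}\sum_kh_kG_k\Big\}.$$

This calculation ignores that two chains may need the same round. The next lemma shows that such conflicts cost little when the periods are long.

**Lemma 1 (Scheduling).** *Let $m_k\ge64$ be integers and $q=\lfloor(\min_km_k)^{1/3}\rfloor$. Let $u_k\in[0,1]$ satisfy $\sum_ku_k/m_k\le1$. Any $n_1$ consecutive rounds can be assigned, at most one chain per round, with the following property. Chain $k$ receives at most two arithmetic progressions, with the same difference $g_k\le m_k$. They span disjoint intervals of total length at least $(1-3/q)u_kn_1-4m_k$.*

## 3 The DA-MC Algorithm

The algorithm, Decoding Allocation for Markov Chains, takes only $S$, $K$ and $n$ as input.

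**Algorithm 1: DA-MC**

1. **Pilot.** Observe each chain for $n_0=\lfloor n/(K\ell)\rfloor$ consecutive rounds. Let $\widetilde P_k$ be its empirical transition matrix.
2. **Plan.** Set $\widetilde G_k=G(\widetilde P_k)$ and $\widetilde m_k=\max\{m\le\ell^2:\operatorname{err}_{\widetilde P_k}(m)\le2\varepsilon\}$. Compute $\widetilde\Lambda$ from these by (2), and set $u_k=\widetilde G_k/\widetilde\Lambda$.
3. **Observe.** Assign the remaining rounds by Lemma 1, applied to $(\widetilde m_k,u_k)$. Two successive rounds of a progression delimit a *block*.
4. **Estimate.** For each chain, dropping its index, sum over its blocks, with observed endpoints $(x,y)$:
$$\widetilde N(u,v)=\sum_{\text{blocks}}\ \sum_{t=0}^{g-1}\frac{\widetilde P^t(x,u)\,\widetilde P(u,v)\,\widetilde P^{g-1-t}(v,y)}{\widetilde P^g(x,y)}.$$
Return the matrix $\widehat P$ obtained by normalizing the rows of $\widetilde N$.

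Empty rows are replaced by uniform rows. Blocks with zero denominator and unassigned rounds are ignored. If $\widetilde\Lambda=0$ or some $\widetilde m_k<64$, any default rule may be used. The decoding errors are computed by max-product matrix multiplication, so the running time is polynomial.

Step 4 uses conditional expected counts. Counting the edges of the most likely paths would leave a bias that does not decrease with $n$. The bias of the expected counts is controlled by the product of the pilot error and a power of the decoding error, which makes it negligible at every budget in (1).

## 4 Performance Bounds

The upper bound needs neither randomness in the matrices nor the spreading condition.

**Theorem 1 (DA-MC).** *Let the centres be regular, with $\min_km_k\ge64$, and let $q=\lfloor(\min_km_k)^{1/3}\rfloor$. On every instance in $\mathcal N$, with probability $1-o(1)$, DA-MC has*

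$$L_n\le\frac{1+o(1)}{1-3/q}\cdot\frac{\Lambda_{\rm dec}}n.$$

**Theorem 2 (Lower Bound).** *Let the centres be spreading. There is a prior on $\mathcal N$ such that, for every fixed $\kappa\in(0,1)$,*

$$\sup_{\text{algorithms}}\mathbb P\big(L_n\le(1-\kappa)\Lambda^\star/n\big)\longrightarrow0.$$

*The algorithms may know the centres and the initial states. For learners that see all chains, the same holds with $\max_kG_k$ in place of $\Lambda^\star$.*

**Theorem 3 (Almost Every Relabelling Is Typical).** *Let $Q$ be any doubly stochastic matrix with nonzero entries in $[a,1-a]$. For a fraction $1-o(1)$ of the permutation matrices $\Pi$, the chain $Q\Pi$ is typical.*

For typical centres, $q\to\infty$ and $\Lambda_{\rm dec}\le(1+o(1))\Lambda^\star$. Step 2 of Appendix C also shows that the empirical matrices attain $(1+o(1))\max_kG_k/n$ under full information. We obtain our main result.

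**Corollary 1 (Entropy Threshold).** *For any $K$ typical centres and every fixed $\delta\in(0,1)$,*

$$\mathcal L_n(\delta)=(1+o(1))\frac{\Lambda^\star}n,\qquad \frac{\mathcal L_n(\delta)}{\mathcal L^{\rm full}_n(\delta)}=(1+o(1))\max\Big\{1,\ \frac{\sum_kh_kG_k}{\log S\cdot\max_kG_k}\Big\}.$$

*DA-MC attains this loss without knowing the centres or their supports.*

**Various regimes.** Suppose all centres have the same $G$ and $h$. Up to $K=(\log S)/h$, the optimal loss is $G/n$ to first order, as if there were only one chain. Beyond this point it grows linearly in $K$, as $KhG/(n\log S)$. In general, it is smaller than the rested benchmark $\Lambda/n$ by a factor of order $\min\{K,\log S\}$. The required budget is within a polylogarithmic factor of the number of unknown parameters.

**Why counting bits is not enough.** An entropy count limits how many trajectories can be reconstructed. It does not give Theorem 2, because the matrices can be described to the required accuracy in $O(KS\log n)$ bits, far fewer than the learner receives for large $n$. The proof must exclude learning from weak evidence about many undecoded steps. Lemma 5 does so. It shows that useful information comes only from the few states whose visits can be located, and that a trajectory cannot spend much more than $(\log S)/h$ steps in them.

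**The effect of mixing.** For the chains of Theorem 3, $(\log S)/h$ is also the mixing time to first order [13]. One observation is therefore worth one mixing time of transitions, and the optimal learner returns to a chain just before it mixes.

## 5 Conclusion

We determined the optimal loss for learning many typical sparse restless chains, and the entropy threshold below which bandit feedback costs nothing to first order. The results are asymptotic in $S$, and we did not optimize the error terms. Theorems 1 and 2 allow nonuniform stationary distributions, but we proved that typicality is generic only for doubly stochastic matrices. Extending this to the independently shuffled rows of [12], and to polynomially growing degrees, remains open.

## Appendix A: Concentration Inequalities

From now on $S$ is large. We write $\omega$ for any factor bounded by $(K\ell)^C$. By (1), $\omega\varepsilon^c\to0$ for every fixed $c>0$. Norms of arrays are entrywise, and $\mathbb E_x$ refers to a chain started at $x$.

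**Lemma 2.** *Let $P^\circ$ be regular and $P\in\mathcal N(P^\circ)$, with stationary distributions $\pi^\circ$ and $\pi$.*

*(a) For paths of length at most $3\tau$, $P(\gamma)=(1+O(1/\ell))P^\circ(\gamma)$. Also $G(P)=(1+O(r))G(P^\circ)$.*

*(b) $\|P^t(x,\cdot)-\pi\|_{\rm TV}\le S^{-6\lfloor t/\tau\rfloor}$, and $\pi(x)=(1+O(1/\ell))\pi^\circ(x)$.*

*(c) Let $N_I(x)$ count the visits to $x$ during a deterministic interval $I$. From any start, with probability at least $1-S^{-2}$,*

$$|N_I(x)-|I|\pi(x)|\le C\pi(x)\big(|I|/\ell+S\ell^8\big)\quad\text{for all }x.$$

*(d) If $|I|\le n$, then from any start $\mathbb EN_I(x)\le Cn\ell/S$ and $\mathbb EN_I(x)^2\le C(n\ell/S)^2$.*

*Proof.* (a) Corresponding entries differ by a factor at most $\exp(2r)$, and $r\tau=O(1/\ell)$.

(b) Let $t_0=\lceil\ell^2\rceil$. The largest total variation distance between two rows of $(P^\circ)^{t_0}$ is at most $1/2$. By (a), it is at most $0.6$ for $P^{t_0}$. This coefficient is submultiplicative and $0.6^{12\ell}\le S^{-6}$, which gives the first claim. Comparing $P^\tau$ with $(P^\circ)^\tau$ through (a) gives the second.

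(c) Suppose $|I|\ge S\ell^8$. Split $I$ into residue classes modulo $\tau$ and discard the first time in each. At each remaining time, given the earlier states in its class, the probability of being at $x$ lies within $(1\pm S^{-4})\pi(x)$. Each class has expected count at least $c\ell^4$. By Chernoff's bound, a relative deviation of $1/\ell$ has probability at most $2\exp(-c\ell^2)$. Take a union bound over states and classes. The discarded times contribute at most $\tau\le|I|\pi(x)/\ell$. A shorter interval is contained in one of length $\lceil S\ell^8\rceil$.

(d) By (b), the mean is at most $\tau+2n\pi(x)$. By the Markov property, the second moment is at most twice the square of this bound. ∎

We also use the following representation [19]. Give each state $x$ an independent i.i.d. sequence with law $P(x,\cdot)$. During a prescribed set of times, generate the successive transitions out of $x$ from this sequence. Let $W_x(j)$ be the vector of counts of its first $j$ terms minus $jP(x,\cdot)$. The $W_x$ are independent martingales, with

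$$\mathbb E\|W_x(j)\|_2^2=jG_P(x),\qquad\mathbb E\|W_x(j)\|_2^4\le Cj^2.\tag{3}$$

## Appendix B: Technical Lemmas

### B.1 Proof of Lemma 1

Let $g_k$ be the largest number at most $m_k$ of the form $q^2j2^i$, with integers $q\le j<2q$ and $i\ge0$. Call $(j,i)=(j_k,i_k)$ the type of chain $k$. Then $m_k\le(1+1/q)g_k$. With $v_k=(1-3/q)u_k$, we get $\sum_kv_k/g_k\le1-2/q$.

For type $(j,i)$, request $n_{ji}=\lceil\sum_{k\text{ of this type}}v_k\rceil$ residue classes modulo $q^2j2^i$. We check that all requested classes can be chosen disjoint.

A class modulo $q^2j$ splits by repeated halving into classes modulo $q^2j2^i$. Serving the requests in increasing order of $i$ therefore uses $\lceil\sum_in_{ji}2^{-i}\rceil$ classes modulo $q^2j$. The number of classes modulo $q^2$ needed to hold these is

$$\Big\lceil\frac1j\sum_in_{ji}2^{-i}\Big\rceil\le q^2\sum_{k:j_k=j}\frac{v_k}{g_k}+\frac2j+1.$$

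Summing over the $q$ values of $j$ gives at most $q^2(1-2/q)+2q=q^2$, as required.

Within one type, lay intervals of lengths $v_kn_1$ end to end in $[0,n_{ji}n_1)$, and cut at the multiples of $n_1$. Identify each segment with the horizon $[0,n_1)$ and with one of the requested classes. A chain gets the rounds of that class that lie in its piece. Since $v_k\le1$, it has at most two pieces, and they are disjoint in time. Each progression spans its piece except for a length of at most $2g_k$. ∎

### B.2 Decoding errors

**Lemma 3.** *The function $\operatorname{err}_P$ is nondecreasing. If $P'(\gamma)\le\lambda P(\gamma)$ for all paths of length $m$, then $\operatorname{err}_{P'}(m)\le\lambda\operatorname{err}_P(m)$. A regular chain has $m(P)\le C\ell$.*

*Proof.* Let $p_m(x,y)$ be the maximum in Definition 2. Then $p_{m+1}(x,z)\le\sum_yp_m(x,y)P(y,z)$, and summing over $x,z$ proves monotonicity. For the second claim, apply the best decoder for $P$ to $P'$. The third follows from $1-\operatorname{err}_P(m)\le S(1-a)^m$. ∎

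### B.3 The information in one observation

Fix a regular centre $P^\circ$, with Gini index $G$ and entropy rate $h$, and let $P=P_\theta\in\mathcal N(P^\circ)$. The score $M=\nabla_\theta\log P(\gamma)$ of a path has entries

$$M(u,v)=N_\gamma(u,v)-N_\gamma(u)P(u,v).$$

The score of an observation after a gap $m$ is

$$s(x,m,y)=\nabla_\theta\log P^m(x,y)=\mathbb E_x[M\mid X_m=y].$$

Define

$$\|z\|_*^2=\sum_{u,v}\frac{z(u,v)^2}{S\pi^\circ(u)}\le\ell\|z\|_2^2,\qquad J(x,m)=\mathbb E_x\|s(x,m,X_m)\|_*^2.$$

**Lemma 4 (Long Gaps).** *For $m\ge2\tau$, $\|s(x,m,y)-s(x,2\tau,y)\|_1\le S^{-3}$. For every $m$, $\|s(x,m,y)\|_1\le5\tau$.*

*Proof.* For an edge $e=(u,v)$,

$$\partial_eP^m(x,y)=\sum_{j=0}^{m-1}P^{m-1-j}(x,u)\,P(u,v)\,\big[P^j(v,y)-P^{j+1}(u,y)\big].$$

Let $m\ge2\tau$. By Lemma 2(b), the terms with $j\ge\tau$ total $O(\tau S^{-6})$. In the other terms, $P^{m-1-j}(x,u)=\pi(u)+O(S^{-6})$. So the derivative is independent of $m$ up to $O(\tau S^{-6})$.

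Moreover, $P^m(x,y)=\pi(y)(1+O(\ell S^{-5}))$, and each coordinate of $s(x,2\tau,y)$ is at most $2\tau$ in absolute value. Each coordinate of the difference of scores is therefore $O(\tau\ell S^{-5})$. There are at most $S/a$ coordinates, which proves the first claim. The second follows because $\|M\|_1\le2m$ for a path of length $m$. ∎

The next lemma is the main step of the lower bound.

**Lemma 5 (Value of One Observation).** *Let $P^\circ$ be spreading. There is a function $\beta\ge0$ with $\sum_x\pi^\circ(x)\beta(x)\le3\tau\varepsilon$ such that, for all $P\in\mathcal N(P^\circ)$, all $x$ and all $m\ge1$,*

$$J(x,m)\le(1+o(1))\frac GS\cdot\frac\ell h+\ell^C\beta(x).$$

*Proof.* For $m>2\tau$, Lemmas 2(b) and 4 give $J(x,m)\le(1+S^{-4})(J(x,2\tau)+1)$. So assume $m\le2\tau$.

Call a trajectory *good* if it satisfies (S1), and each of its shifts by $t<2\tau$ satisfies (S2) and (S3). These conditions are evaluated with $P^\circ$. Let $\beta(x)$ be the probability under $P^\circ$ that a trajectory from $x$ is not good. A union bound gives the stated bound on its mean. By Lemma 2(a), the same probability under $P$ is at most $2\beta(x)$.

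*Step 1: Only a short list of states matters.* For each possible endpoint $y$, let

$$A(y)=\{u:\mathbb E_x[N_\gamma(u)\mid X_m=y]\ge\tau^{-2}\}.$$

The conditional expectations sum to $m$, so $|A(y)|\le2\tau^3$. Since $\|M(u,\cdot)\|_2\le\sqrt2N_\gamma(u)$, the rows outside $A(y)$ contribute at most $2\ell\tau^{-2}m\le1$ to $\|s(x,m,y)\|_*^2$. Let $M_A$ denote $M$ restricted to the rows in $A$. Jensen's inequality gives

$$J(x,m)\le1+\mathbb E_x\|M_{A(X_m)}\|_*^2.\tag{4}$$

*Step 2: Covering the visits to the list.* Let $t_1$ be the first time before $m$ at which the path is in $A(X_m)$. Let $t_{i+1}$ be the first such time at or after $t_i+b$. Suppose this produces $\nu\ge0$ times. The windows $[t_i,t_i+b)$ cover all visits to $A(X_m)$ before time $m$.

A good trajectory uses each row at most once. A step $(u,v)$ contributes $\|\mathbf 1_v-P(u,\cdot)\|_2^2/(S\pi^\circ(u))$. This equals $(1+O(r))w(u,v)$, because $\|\mathbf 1_v-P^\circ(u,\cdot)\|_2\ge a$. Hence (S3) gives, on good trajectories,

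$$\|M_{A(X_m)}\|_*^2\le(1+o(1))\,\nu b\,G/S.\tag{5}$$

*Step 3: Each window costs entropy.* Let $j=\lceil(1+2\eta)\ell/(hb)\rceil$. Suppose the trajectory is good and $\nu>j$. Then there are a state $y$ and $j$ times $t\in[b,m)$, at least $b$ apart, at each of which

$$X_t\in A(y)\quad\text{and}\quad(P^\circ)^b(X_{t-b},X_t)\le\exp(-(1-\eta)hb).$$

For fixed $y$ and $t$, this event has probability at most $2|A(y)|\exp(-(1-\eta)hb)$ given the path up to time $t-b$. A union bound over $y$ and the times yields

$$\mathbb P_x(\text{good},\ \nu>j)\le S\big(8\tau^4\exp(-(1-\eta)hb)\big)^j\le\exp(-\eta\ell/2).$$

The last inequality uses $(1-\eta)(1+2\eta)=1+\eta-2\eta^2$ and $j\log(8\tau^4)=O(\ell^{1/4}\log\ell)$.

Finally, $jb=(1+o(1))\ell/h$, and $\|M\|_*^2\le16\ell\tau^2$ on every trajectory. Combining these facts with (4) and (5) proves the lemma. ∎

## Appendix C: Proof of Theorem 1

We treat one chain and drop its index. Each exceptional event below has probability at most $\omega\sqrt\varepsilon$, so a union bound over the chains is harmless.

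**Step 1: The pilot.** Since $n_0\ge S\ell^9-1$, Lemma 2(c) shows that the pilot contains $(1+O(1/\ell))n_0\pi(x)$ transitions out of each $x$. By Hoeffding's maximal inequality, a given coordinate of $W_x(j)$ stays within $2\sqrt{n_0\pi(x)\ell}$ of zero for all $j\le2n_0\pi(x)$, except with probability $2S^{-4}$. The nonzero entries of $P$ are at least $a/2$. Outside an exceptional event, $\widetilde P$ therefore has the same support as $P$, and on every edge

$$\Big|\log\frac{\widetilde P(x,y)}{P(x,y)}\Big|\le\rho:=C\sqrt{KS\ell^3/n}\le C\ell^{-7/2}.\tag{6}$$

Thus paths of length at most $\ell^2$ have the same probability under $\widetilde P$, $P$ and $P^\circ$, up to factors $1+o(1)$. Lemma 3 gives $\widetilde m\ge m(P^\circ)$. Also $\widetilde G=(1+o(1))G$.

Condition on all trajectories up to the end of the pilot phase, and assume these facts for every chain. The schedule is now deterministic, and $\widetilde\Lambda\le(1+o(1))\Lambda_{\rm dec}$. By Lemma 1, the blocks of our chain cover

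$$D\ge(1-o(1))(1-3/q)\,\frac{nG}{\Lambda_{\rm dec}}\ge\frac{cn}K\tag{7}$$

transitions, in at most two intervals. By Lemma 3, the block length $g\le\ell^2$ satisfies $\operatorname{err}_{\widetilde P}(g)\le2\varepsilon$.

**Step 2: The estimator that sees inside the blocks.** Let $N(x,y)$ count the covered transitions, and let $N(x)=\sum_yN(x,y)$. Put $\overline P(x,y)=N(x,y)/N(x)$. By Lemma 2(c) and (7), outside an exceptional event, each $N(x)$ lies between deterministic integers $j_x^\pm=(1\pm O(1/\ell))D\pi(x)$.

Use the representation of Appendix A for the covered times, and set

$$Y_x=\frac1{D\pi(x)}\max_{j_x^-\le j\le j_x^+}\|W_x(j)\|_2^2.$$

Apply Doob's inequality to $W_x(j)-W_x(j_x^-)$, and then Minkowski's inequality. With (3), this gives $\mathbb EY_x\le(1+O(\ell^{-1/2}))G_P(x)$. Doob's inequality in $L^4$ gives $\mathbb EY_x^2\le C$.

The $Y_x$ are independent. So $\sum_xY_x$ exceeds its mean by $S/\ell$ with probability at most $C\ell^2/S$. Otherwise,

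$$\sum_x\pi(x)\|\overline P(x,\cdot)-P(x,\cdot)\|_2^2\le\frac{1+o(1)}D\sum_xY_x\le(1+o(1))\frac GD.\tag{8}$$

**Step 3: Expected counts are close to true counts.** Let $\widetilde{\mathbb E}$ denote expectation under $\widetilde P$. For a path $\gamma$ of length $g$, let $\gamma'$ be drawn from $\widetilde P$ conditioned to have the same endpoints. Define

$$R(\gamma)=\widetilde{\mathbb E}[N_{\gamma'}\mid\gamma]-N_\gamma,\qquad B_e=\sum_x\widetilde{\mathbb E}_x|R_e|\quad\text{for each edge }e.$$

Then $\widetilde N-N=\sum_iR(\gamma_i)$, where $\gamma_i$ is the hidden path in block $i$. Also $\widetilde{\mathbb E}_xR=0$ and $\|R\|_1\le2g$.

Draw $\gamma$ from $\widetilde P$ with a uniform start. If $\gamma\ne\gamma'$, one of them is decoded incorrectly. Hence $\gamma\ne\gamma'$ has probability at most $4\varepsilon$, and

$$\sum_eB_e\le8g\varepsilon S.$$

For a single edge, stationarity gives

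$$B_e\le2\sum_x\widetilde{\mathbb E}_xN_\gamma(e)\le4\sum_x\mathbb E_xN_\gamma(e)\le4g\,\frac{\max_x\pi(x)}{\min_x\pi(x)}.$$

Together these give $\sum_eB_e^2\le\omega\varepsilon S$.

Let $x_i$ be the first state of block $i$. Split $\widetilde N-N$ into the drift $\sum_i\mathbb E_{x_i}R$ and a martingale. By (6) and $\widetilde{\mathbb E}_xR=0$,

$$|\mathbb E_xR_e|=\Big|\widetilde{\mathbb E}_x\Big[\Big(\frac{P(\gamma)}{\widetilde P(\gamma)}-1\Big)R_e\Big]\Big|\le2g\rho\,\widetilde{\mathbb E}_x|R_e|.$$

At most $N(x)$ blocks start at $x$, and $N(x)\le Cn\ell/S$ on the event of Step 2. On that event, the squared Euclidean norm of the drift is at most

$$\omega\rho^2(n/S)^2\sum_eB_e^2\le\omega\varepsilon n.$$

By orthogonality of increments and Lemma 2(d), the expected squared norm of the martingale is at most

$$\sum_x\mathbb E[N(x)]\,\mathbb E_x\|R\|_2^2\le\frac{Cn\ell}S\cdot4g\sum_eB_e\le\omega\varepsilon n.$$

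By Markov's inequality, outside an exceptional event,

$$\|\widetilde N-N\|_2^2\le\sqrt\varepsilon\,n.\tag{9}$$

**Step 4: Normalizing.** Nonnegative vectors $u$ and $v\neq0$ satisfy

$$\Big\|\frac u{\|u\|_1}-\frac v{\|v\|_1}\Big\|_1\le\frac{2\|u-v\|_1}{\|v\|_1}.$$

If $u=0$, this holds with any probability vector in place of $u/\|u\|_1$. Rows have at most $1/a$ edges, so (7) and (9) give

$$\sum_x\pi(x)\|\widehat P(x,\cdot)-\overline P(x,\cdot)\|_2^2\le\frac{CS\ell}{D^2}\sqrt\varepsilon\,n\le\omega\sqrt\varepsilon\,\frac GD.$$

Combine this with (8) by the triangle inequality. By Lemma 2(c), $\hat\pi=(1+O(1/\ell))\pi$ outside an exceptional event. The loss of the chain is thus at most $(1+o(1))G/D$, and (7) completes the proof. ∎

## Appendix D: Proof of Theorem 2

Our bounds are uniform over deterministic algorithms. Randomized algorithms are covered by conditioning on their private randomness.

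For chain $k$, let $t_0=0$, let $t_1<t_2<\cdots$ be its observation times, and put $Z_i=X_{k,t_i}$ and $d_i=t_i-t_{i-1}$. The chains are independent and the choices are determined by the history. So the probability of a history is the product, over chains, of $\prod_iP_k^{d_i}(Z_{i-1},Z_i)$. Its score with respect to $\theta_k$ is

$$s_k=\sum_is(Z_{i-1},d_i,Z_i).$$

**Lemma 6 (Size of the Score).** *For every instance in $\mathcal N$ and every $k$, there is a random variable $\mathcal R_k\ge0$ with $\mathbb E\mathcal R_k=o(n/K)$ such that*

$$\|s_k\|_*^2\le(1+o(1))\frac{G_k}S\min\Big\{n,\ \frac\ell{h_k}T_{k,n}\Big\}+\mathcal R_k.$$

We first deduce the theorem.

**Step 1: A prior and a smooth success indicator.** Give all coordinates of all $\theta_k$ independent priors with density $\frac{15}{16r}(1-u^2/r^2)^2$ on $[-r,r]$. Each has Fisher information $10/r^2$. The prior score $\sigma_k$ for $\theta_k$ therefore satisfies

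$$\mathbb E\|\sigma_k\|_*^2\le CS\ell^9=o(n/K).\tag{10}$$

Expectations now include the prior. Let $\Delta_k$ be $\widehat P_k-P_k$ restricted to the edges, and put

$$U_k=\sum_{x,y}\pi_k^\circ(x)\Delta_k(x,y)^2,\qquad z=\Lambda^\star/n,\qquad\alpha=1-\kappa/4.$$

Fix a smooth function $\psi$ with values in $[0,1]$, equal to one on $[0,1-\kappa/2]$ and zero on $[\alpha,\infty)$. Set $\phi=\prod_k\psi(U_k/z)$ and $p=\mathbb E\phi$. By Lemma 2(b) and (c),

$$\mathbb P(L_n\le(1-\kappa)z)\le p+o(1).$$

Suppose, for a contradiction, that $p$ stays bounded away from zero along some sequence of problems and algorithms with $S\to\infty$.

**Step 2: Success forces a large score.** For each history, integrate by parts in every coordinate of $\theta_k$. The prior vanishes at the boundary, and $\partial_eP_k(e)=P_k(e)(1-P_k(e))$. With the Euclidean inner product, we obtain

$$\mathbb E[\phi\langle\Delta_k,s_k+\sigma_k\rangle]=\mathbb E[\phi\,G(P_k)]-\mathbb E\langle\Delta_k,\nabla_{\theta_k}\phi\rangle.\tag{11}$$

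The Jacobian of a row $v=P_k(x,\cdot)$ is $\operatorname{diag}(v)-vv^\top$, which has operator norm at most one. Hence $|\langle\Delta_k,\nabla_{\theta_k}U_k\rangle|\le2U_k$. Since $\psi'(U_k/z)=0$ unless $U_k\le z$, the last term in (11) is at most $2\|\psi'\|_\infty$ in absolute value. The right side of (11) is therefore $(1+o(1))pG_k$.

Wherever $\phi>0$, we have $\langle\Delta_k,s_k+\sigma_k\rangle\le\sqrt{\alpha Sz}\,\|s_k+\sigma_k\|_*$. The Cauchy–Schwarz inequality gives

$$\mathbb E[\phi\|s_k+\sigma_k\|_*^2]\ge(1-o(1))\frac{pnG_k^2}{\alpha S\Lambda^\star}.$$

The right side is at least of order $n/K$, because $\Lambda^\star\le KS$. By (10) and Minkowski's inequality, the same bound holds with $s_k$ in place of $s_k+\sigma_k$.

**Step 3: The budget is too small.** Lemma 6 now gives, uniformly in $k$,

$$(1-o(1))\frac{pnG_k}{\alpha\Lambda^\star}\le\min\Big\{pn,\ \frac\ell{h_k}\mathbb E[\phi\,T_{k,n}]\Big\}.$$

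The first term yields $\max_kG_k\le(\alpha+o(1))\Lambda^\star$. For the second, multiply by $h_k/\ell$, sum over $k$, and use $\sum_kT_{k,n}=n$. This yields $\sum_kh_kG_k/\ell\le(\alpha+o(1))\Lambda^\star$. Since $\alpha<1$, these inequalities contradict the definition of $\Lambda^\star$.

Under full information, Lemma 6 holds with the same proof and all gaps equal to one. Take $z=\max_kG_k/n$. The first term of the minimum then gives the contradiction by itself. ∎

### D.1 Proof of Lemma 6

Drop the index $k$, write $T=T_{k,n}$, and let $V=\sum_{i\le T}J(Z_{i-1},d_i)$. We show that $\|s\|_*^2$ is close to $V$, and then bound $V$ in two ways.

*Concentration.* Let $s^{(t)}$ and $V^{(t)}$ be the partial sums over observations made by round $t$. Given the preceding history, $Z_i$ has law $P^{d_i}(Z_{i-1},\cdot)$. So $s^{(t)}$ and $\|s^{(t)}\|_*^2-V^{(t)}$ are martingales. By Lemma 4, the increments of the latter are at most $\ell^C(1+\|s^{(t-1)}\|_\infty)$ in absolute value.

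The history is a function of the full trajectories. Hence $s^{(t)}$ is the conditional expectation, given the history, of the score $M$ of $(X_0,\dots,X_t)$. The entry $M(u,v)$ is a martingale whose quadratic variation is at most the number of visits to $u$. Jensen's inequality, Burkholder's inequality and Lemma 2(d) give

$$\mathbb E\,s^{(t)}(u,v)^4\le C(n\ell/S)^2.$$

Summing over edges and taking a square root gives $\mathbb E\|s^{(t)}\|_\infty^2\le Cn\ell/\sqrt S$. Orthogonality of martingale increments now yields

$$\mathbb E\big|\|s\|_*^2-V\big|\le\ell^CnS^{-1/4}=o(n/K).$$

*The time constraint.* Let $f(x)=G_P(x)/(S\pi^\circ(x))$. Its stationary mean is $\pi f=(1+o(1))G/S$. Put $F=\sum_{j\ge0}(P^jf-\pi f)$. By Lemma 2(b), $\|F\|_\infty\le C\tau\ell$. Jensen's inequality gives

$$J(x,m)\le\mathbb E_x\|M\|_*^2=\sum_{j<m}P^jf(x)=m\,\pi f+F(x)-P^mF(x).$$

Since $\sum_id_i\le n$,

$$V\le n\,\pi f+F(Z_0)-F(Z_T)+\sum_{i\le T}\big(F(Z_i)-P^{d_i}F(Z_{i-1})\big).$$

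The last sum is a martingale over $n$ rounds, with increments bounded by $2\|F\|_\infty$. So the terms after $n\,\pi f$ have expected absolute value at most $C\tau\ell\sqrt n=o(n/K)$.

*The observation constraint.* By Lemma 5,

$$V\le(1+o(1))\frac{G\ell}{Sh}\,T+\ell^C\sum_{t<n}\beta(X_t).$$

By Lemma 2(b), the last term has mean at most $\ell^C(\tau+6\tau\varepsilon n)=o(n/K)$.

Let $\mathcal R_k$ be the sum of the absolute values of these three error terms. ∎

## Appendix E: Proof of Theorem 3

Let $\sigma$ be a uniform permutation, with matrix $\Pi$, and let $P=Q\Pi$. A step from $X_t$ draws $Y_t\sim Q(X_t,\cdot)$ and moves to $X_{t+1}=\sigma(Y_t)$. The uniform distribution is stationary. The quantities $G$ and $h$, computed with it, do not depend on $\sigma$.

**Step 1: Regularity.** We use the following case of [13, Theorem 1]: for any sequence of doubly stochastic matrices $Q$ with nonzero entries in $[a,1-a]$, the ratio $h\,t_{\rm mix}(Q\Pi)/\log S$ tends to one in probability. It follows that $P$ is regular with probability $1-o(1)$.

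In the next two steps, $X_0$ is uniform, and probabilities are over both $\sigma$ and the trajectory.

**Step 2: One trajectory.** Compare $(X_t,Y_t)_{0\le t\le2\tau}$ with i.i.d. pairs of law $Q(x,y)/S$. A sequence with distinct first coordinates and distinct second coordinates has probability

$$\frac1S\cdot\frac{\prod_{t=0}^{2\tau}Q(x_t,y_t)}{S(S-1)\cdots(S-2\tau+1)},$$

which is at least its i.i.d. probability. Both marginals of $Q(x,y)/S$ are uniform, so such sequences have i.i.d. probability $1-O(\tau^2/S)$. The two laws are therefore within $O(\tau^2/S)$ in total variation.

We have $P(X_t,X_{t+1})=Q(X_t,Y_t)$ and $w(X_t,X_{t+1})=\|\mathbf 1_{Y_t}-Q(X_t,\cdot)\|_2^2$. In the i.i.d. model, $-\log Q(X_t,Y_t)$ and this squared norm are bounded, with means $h$ and $G/S$.

Let $m=\lfloor(1-\eta)\ell/h\rfloor$, so that $b\le m\le2\tau$. Write $X_{i:j}$ for the path from time $i$ to time $j$. By Hoeffding's inequality, except with probability $\exp(-c\eta^2b)$, conditions (S1) and (S3) hold and

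$$P(X_{0:b})\le\tfrac12\exp(-(1-\eta)hb),\qquad P(X_{0:m})\ge\exp(-(1+\eta/2)hm)\ge S^{-1+\eta/2}.\tag{12}$$

**Step 3: Competing paths.** Let $W=P^m(X_0,X_m)-P(X_{0:m})$ be the total weight of the other paths with the same endpoints. Run a second trajectory $X'$ from $X_0$, independently given $\sigma$ and $X_0$. Then $\mathbb EW$ is the probability that the two paths differ and $X_m=X'_m$.

On that event, some $t$ has $X_t\ne X'_t$ and $X_{t+1}=X'_{t+1}$. Thus two distinct visited states have rows of $Q$ with intersecting supports.

Each row and column of $Q$ has at most $1/a$ nonzero entries, so the support of a row meets those of at most $a^{-2}$ rows. Generate the two trajectories while revealing values of $\sigma$ only when needed. There are at most $2m$ revelations. Each is uniform over at least $S-2m$ states, of which at most $2m/a^2$ have a row whose support meets that of an earlier visited state. Hence $\mathbb EW\le Cm^2/S$, and

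$$\mathbb P(W\ge S^{-1+\eta/2})\le Cm^2S^{-\eta/2}.$$

Outside this event, and when (12) holds, $X_{0:m}$ carries more than half of $P^m(X_0,X_m)$. It is then the unique most likely path between its endpoints. Moreover,

$$P^b(X_0,X_b)\,P(X_{b:m})\le P^m(X_0,X_m)\le2P(X_{0:b})\,P(X_{b:m}),$$

so (12) also gives (S2).

**Step 4: Fixing the permutation.** Since $\eta^2b\ge\ell^{0.55}$, the probability that decoding or one of (S1)–(S3) fails is at most $\exp(-c\ell^{0.55})$. By Markov's inequality, the conditional probability of failure given $\sigma$ exceeds $\varepsilon$ for at most a fraction $\exp(\sqrt\ell-c\ell^{0.55})=o(1)$ of the permutations. For every other permutation that makes $P$ regular, $P$ is spreading and $m(P)\ge m$. ∎
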